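# Pathwise Conditioning by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matheron's update rule turns a draw from a Gaussian prior into a draw from the posterior by adding a linear correction. Its usual proofs rest on either the formula for Gaussian conditional distributions or the independence of uncorrelated, jointly Gaussian vectors. Each of these facts already carries the substance of the rule. We give a short proof that needs neither. Given two independent draws from the prior, an explicit reflection exchanges their observed parts, and its effect on the unobserved part is exactly Matheron's update. Since reflections preserve the standard normal density, the rule follows. The same argument covers arbitrary means, singular covariances, and Gaussian processes with noisy observations.

## 1 Introduction

Many questions about a Gaussian process posterior are most easily answered by simulating it. Wilson et al. (2021) develop a general approach to this task, in which one samples the prior and then corrects the sample to account for the data. Their framework is built on a single theorem, *Matheron's update rule*.

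Wilson et al. prove this theorem twice. The first proof compares moments with the known conditional distribution. The second, which is the shortest standard derivation, shows that a regression residual is uncorrelated with the observations and concludes that it is independent of them. Both are brief because they call on an earlier theorem about Gaussian vectors. The conditional distribution formula is the rule written in terms of moments, while the independence criterion is the rule's special case of zero cross-covariance.

In this work, we prove the rule directly from the definition of a Gaussian vector. The proof checks that one symmetric matrix squares to the identity and then applies Tonelli's theorem. It involves no residual, conditional expectation, characteristic function, Schur complement, or choice of basis. The only independence it uses holds by construction.

Section 2 gives the proof for random vectors, and Section 3 extends it to random functions. Section 4 credits earlier work and compares the available proofs. Section 5 summarizes.

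**Notation.** Vectors are written in lower case and matrices in upper case, with $a\oplus b$ denoting concatenation. We write $\Sigma_{a,b}=\operatorname{Cov}(a,b)$, let $\pi_b$ be the law of $b$, and use $\overset{d}{=}$ for equality in distribution.

## 2 Conditioning Gaussian random vectors

As in Wilson et al. (2021), a random vector $x$ is *Gaussian* when it has a location-scale form

$$
x\overset{d}{=}\mu+L\zeta, \tag{1}
$$

where $\zeta$ is standard normal, meaning that its density is proportional to $\exp(-\|z\|^2/2)$. The matrix $L$ may have any rank.

Two properties can be read off from this density. First, the concatenation of independent standard normal vectors is standard normal, because their densities multiply. Second, an orthogonal matrix maps a standard normal vector to a standard normal vector, because it preserves length and volume. We use no other facts about Gaussian distributions.

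### 2.1 Distributional conditioning

Conditioning has its usual meaning. Given random vectors $a_\beta$ indexed by outcomes $\beta$, we write $(a\mid b=\beta)\overset{d}{=}a_\beta$ if, for all Borel sets $E$ and $F$, the map $\beta\mapsto\mathbb P(a_\beta\in E)$ is measurable and

$$
\mathbb P(a\in E,\ b\in F)=\int_F\mathbb P(a_\beta\in E)\,\mathrm d\pi_b(\beta). \tag{2}
$$

The right-hand side describes a two-stage experiment: draw a fresh outcome $\beta$ from the law of $b$, then draw $a_\beta$. Our task is to show that this experiment reproduces the joint law of $(a,b)$.

### 2.2 Pathwise conditioning via reflection

**Theorem 1 (Matheron's update rule).** *Suppose that $a\oplus b$ is a centered Gaussian vector and that $\Sigma_{b,b}$ is invertible. Then*

$$
(a\mid b=\beta)\overset{d}{=}a+S(\beta-b),\qquad S=\Sigma_{a,b}\Sigma_{b,b}^{-1}. \tag{3}
$$

**Proof.** The claim depends only on the law of $(a,b)$. By (1), we may therefore take $a=A\zeta$ and $b=B\zeta$, so that $S=AB^\top(BB^\top)^{-1}$. Let $\zeta'$ be an independent copy of $\zeta$, put $b'=B\zeta'$, and define

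$$
P=B^\top(BB^\top)^{-1}B,\qquad H=\begin{pmatrix}I-P&P\\ P&I-P\end{pmatrix}.
$$

Since $P^\top=P=P^2$, we have $H^\top H=H^2=I$. Hence $H(\zeta\oplus\zeta')$ is standard normal, and so is its first half $\eta=\zeta+P(\zeta'-\zeta)$. As $AP=SB$ and $BP=B$, it follows that

$$
(a,b)\overset{d}{=}(A\eta,B\eta)=\big(a+S(b'-b),\ b'\big). \tag{4}
$$

By construction, $b'$ has law $\pi_b$ and is independent of $(a,b)$. Applying Tonelli's theorem to the right-hand side of (4) gives

$$
\mathbb P(a\in E,\ b\in F)=\int_F\mathbb P\big(a+S(\beta-b)\in E\big)\,\mathrm d\pi_b(\beta),
$$

with a measurable integrand. This is (2). ∎

Geometrically, $H$ is the reflection across the subspace $\{z\oplus z':Bz=Bz'\}$, on which the two draws produce the same observation. It exchanges $b$ with $b'$, and Matheron's update records how $a$ moves in the process.

### 2.3 Recovering the distributional view

The facts on which the usual proofs rely are now consequences. The right-hand side of (3) equals $S\beta+A(I-P)\zeta$. By (1), this vector is Gaussian with mean $S\beta$ and covariance

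$$
A(I-P)A^\top=\Sigma_{a,a}-\Sigma_{a,b}\Sigma_{b,b}^{-1}\Sigma_{b,a}.
$$

Likewise, if $\Sigma_{a,b}=0$, then $S=0$ and (2) says that $a$ and $b$ are independent.

Although (2) determines conditional laws only for almost every $\beta$, formula (3) gives the natural choice at every $\beta$. Its law is weakly continuous in $\beta$ by dominated convergence. Since $B$ is surjective, $\pi_b$ gives positive mass to every non-empty open set, so there is no other weakly continuous version.

## 3 Conditioning degenerate vectors and random functions

Theorem 1 is the full statement of Wilson et al. (2021, Theorem 1), where invertibility of $\Sigma_{b,b}$ is implicit in the formula. In particular, the joint covariance may be singular. The remaining assumptions can be dropped without changing the argument. Below, $M^+$ denotes the Moore–Penrose pseudoinverse of $M$.

**Corollary 2.** *For every Gaussian vector $a\oplus b$,*

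$$
(a\mid b=\beta)\overset{d}{=}a+\Sigma_{a,b}\Sigma_{b,b}^{+}(\beta-b).
$$

**Proof.** Take $a=\mu_a+A\zeta$, $b=\mu_b+B\zeta$, and $b'=\mu_b+B\zeta'$. With $M=BB^\top$, put $S=AB^\top M^+$ and $P=B^\top M^+B$, so that $AP=SB$. Since $M^+$ is symmetric and $M^+MM^+=M^+$, we have $P^\top=P=P^2$. Since $MM^+$ projects onto $\operatorname{range}(M)=\operatorname{range}(B)$, we have $BP=B$. Thus $\eta$ is standard normal as before, and

$$
(a,b)\overset{d}{=}(\mu_a+A\eta,\ \mu_b+B\eta)=\big(a+S(b'-b),\ b'\big).
$$

Tonelli's theorem again gives (2). ∎

We now pass to a Gaussian process $f\sim\mathcal{GP}(\mu,k)$ on a set $\mathcal X$. We view $f$ as a random element of $\mathbb R^{\mathcal X}$ with the product $\sigma$-algebra, over which $E$ now ranges in (2). For a set $X_n$ of $n$ locations, write $f_n=f(X_n)$ and $K_{n,n}=k(X_n,X_n)$.

**Corollary 3.** *Let $\gamma=f_n+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $f$ and $\sigma\ge0$. Then*

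$$
(f\mid\gamma=y)(\cdot)\overset{d}{=}f(\cdot)+k(\cdot,X_n)(K_{n,n}+\sigma^2I)^{+}(y-f_n-\varepsilon). \tag{5}
$$

**Proof.** The right-hand side of (5) is jointly measurable in $(f,\varepsilon,y)$, because each of its coordinates is. For every finite $X_*\subset\mathcal X$, Corollary 2 applies to $a=f(X_*)$ and $b=\gamma$. This proves (2) whenever $E$ depends on finitely many coordinates. For fixed $F$, both sides of (2) are finite measures in $E$. They agree on an algebra that generates the product $\sigma$-algebra, so they are equal. ∎

## 4 Relation to earlier proofs

### 4.1 Historical remarks

The update rule comes from geostatistics, where it is known as conditioning by kriging (Journel and Huijbregts, 1978). It was later used or expounded by Hoffman and Ribak (1991), Doucet (2010), and Cong et al. (2017). The residual argument is classical and extends to singular covariances; see Muirhead (1982, Theorem 1.2.11) and Eaton (1983, Proposition 3.13). Recent accounts, such as MacKinlay (2025) and Baptista et al. (2026, Section 3.2), obtain the rule from the conditional distribution formula. None of the statements proved above is new.

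The closest earlier arguments also work with a standard normal vector and an orthogonal projection. Majumdar and Majumdar (2017) split a Gaussian vector in this way and prove that the pieces are independent using characteristic functions. The Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011) expresses a linearly constrained standard normal vector through the projection of an independent copy. Yang (2019, Lemma G.6) justifies this representation by rotational symmetry.

Applying an orthogonal map to two independent copies is also an old device, found in Kac (1939) and Fernique (1970), and $H$ is a block form of the reflection of Householder (1958). Our contribution is to obtain (4) from one such reflection and to read the rule directly from it. We know of no earlier proof organized in this way, though an argument this elementary may well be folklore.

### 4.2 Discussion

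To compare proofs on equal terms, we start each from definitions (1) and (2), and allow each to use Tonelli's theorem and linear changes of variables.

| Route | Intermediate result | Tools used to establish it |
|---|---|---|
| Moment matching | Conditional distribution formula; two moments determine a Gaussian law | Block inversion and completing the square, with a further argument for singular joint covariances |
| Residual, analytic form | $a-Sb$ is independent of $b$ | Gaussian characteristic function and Fourier uniqueness |
| Residual, geometric form | $P\zeta$ is independent of $(I-P)\zeta$ | Orthonormal basis adapted to $P$, orthogonal invariance, and factorization in the new coordinates |
| Reflection | $\eta$ is standard normal | $H^2=I$ and orthogonal invariance |

The geometric residual argument is the nearest competitor. It constructs new coordinates, deduces an independence statement in them, and splits $a$ accordingly. The reflection proof replaces these three steps with an independent copy and one explicit matrix. The saving over this route is modest, and a reader who takes the independence criterion for granted will find the residual proof at least as short as ours. Our claim of simplicity concerns complete proofs, in which that criterion must also be established.

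Identity (4) does not conceal the independence criterion. Its derivation works whenever the law of $\zeta\oplus\zeta'$ is orthogonally invariant, including cases in which the criterion is false. For example, let $\zeta\oplus\zeta'$ be uniform on the unit sphere of $\mathbb R^4$, with $a=\zeta_1$ and $b=\zeta_2$. Then (4) holds, and $a$ and $b$ are uncorrelated. They are nonetheless dependent, since each exceeds $3/4$ with positive probability but they never do so together. Beyond orthogonal invariance, the proof of Theorem 1 needs only the independence of $\zeta$ and $\zeta'$, which lets us substitute $\beta$ for $b'$ in the last step.

## 5 Conclusion

Matheron's update is the effect of a reflection that exchanges a simulated observation with an independent copy of it. This reflection preserves the joint law of the two draws. Updating a prior sample toward a fresh observation therefore reproduces the prior joint law, which is the defining property of a conditional distribution. The rule thus follows from the symmetry of the standard normal density, and the familiar formulas for Gaussian conditionals follow from the rule.
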